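\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\rat}{\mathcal{Q}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\blkdiag}{\mathrm{blkdiag}}
\newcommand{\range}{\mathrm{range}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\tD}{\tilde{\vec D}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}

\title{A Short Proof of the Error Bound for Computing Functions of \\ Symmetric Hierarchically Semiseparable Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
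\maketitle

\begin{abstract}
This work gives a short, self-contained proof of the error bound for the algorithm of Casulli, Kressner, and Robol that approximates a function $f(A)$ of a symmetric hierarchically semiseparable (HSS) matrix $A$. For a standard telescopic decomposition of depth $L$, their result bounds the error in exact arithmetic by $4L$ times the error of the best rational approximation to $f$, with the poles used by the algorithm, on an interval containing the spectrum of $A$. Its proof relies on the theory of rational Krylov methods for low-rank updates of matrix functions. We replace that theory by one divided difference identity, which is applied first to eigenvectors and then to Ritz vectors. Simple, repeated, and infinite poles are covered by the same few lines. For $L\ge 1$, the proof yields the factor $2L+2$ in place of $4L$, and an example shows that no smaller factor depending only on $L$ is possible.
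\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times n}$ be a symmetric matrix with eigenvalues in an interval $\E=[\lambda_{\min},\lambda_{\max}]$. For $f:\E\to\R$, the matrix function $f(A)$ is obtained by keeping the eigenvectors of $A$ and replacing each eigenvalue $\lambda$ by $f(\lambda)$. When $n$ is large, approximating all of $f(A)$ is affordable only if $A$ has some structure, such as the nested low-rank off-diagonal blocks of a \emph{hierarchically semiseparable} (HSS) matrix.

Casulli, Kressner, and Robol~\cite{CKR} developed a fast algorithm for this case. It represents $A$ by a telescopic decomposition, a format inspired by work of Levitt and Martinsson~\cite{LM}, and builds a small rational Krylov subspace with $k$ prescribed poles at each non-root node of a tree of depth $L$. Their main result~\cite[Theorem~5.3]{CKR} states that, for a standard decomposition and $f$ analytic on $\E$, the error $E(f)$ of the algorithm satisfies
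\begin{equation}\label{eq:CKR}
\norm{E(f)}_2\le 4L\min_{\deg p\le k-1}\norm{f-p/q}_\infty .
\end{equation}
Here the zeros of the polynomial $q$ are the finite poles, and $\norm{\cdot}_\infty$ is the supremum norm on $\E$. Cortinovis, Kressner, and Massei~\cite[Theorem~8]{CKM} had obtained the same factor $4L$ for a divide-and-conquer method.

The proof of~\eqref{eq:CKR} in~\cite{CKR} applies, on each level of the tree, an error bound of Beckermann, Cortinovis, Kressner, and Schweitzer~\cite[Theorem~4.5]{BCKS} for low-rank updates of matrix functions, and then propagates these errors through the levels. Most of the work lies in the result behind that bound: projection onto a rational Krylov subspace reproduces the update of a rational function exactly~\cite[Theorem~3.3 and Remark~3.4]{BCKS}. To prove this, the update is written as a block of a function of a block triangular matrix~\cite[Lemma~2.2]{BKS}, the rational function is expanded into partial fractions, and a recursion is solved for the powers of each resolvent. An exactness lemma for rational Krylov approximations, itself reduced to the polynomial case, is then applied to both the original and the updated matrix. Infinite poles need a separate argument along the lines of~\cite[Theorem~3.2]{BKS}. The later versions of this exactness result that we know of, \cite[Remark~1]{CKM} and~\cite[Proposition~2.5]{CS}, rest on~\cite{BCKS}.

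Our contribution is a proof of~\eqref{eq:CKR} that needs only the spectral theorem and the division of a polynomial by a linear factor. The exactness result is obtained from the single identity~\eqref{eq:key} below, without block triangular matrices, partial fractions, Krylov subspaces of the updated matrix, or case distinctions between poles. Symmetry is what permits this shortcut; the argument in~\cite{BCKS} also covers nonsymmetric matrices, and ours does not. We also avoid propagating errors. The output of the algorithm is a sum of $2L+1$ terms of norm at most $\norm{f}_\infty$, so the usual passage from exactness to near-best approximation (see, e.g.,~\cite{Saad}) can be made once, at the end. For $L\ge1$, this replaces $4L$ by $2L+2$, the smallest possible factor that depends only on $L$.

Section~\ref{sec:Krylov} proves the exactness result, and Section~\ref{sec:telescopic} recalls the format and the algorithm from~\cite{CKR}. The error bound is proved in Section~\ref{sec:error}. Section~\ref{sec:optimal}, which is not needed for that proof, shows that the factor is optimal. Exact arithmetic is assumed throughout.

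\section{Rational Krylov subspaces and low-rank updates}\label{sec:Krylov}

We fix a list of $k\ge1$ poles $\vec\xi_k=(\xi_0,\dots,\xi_{k-1})$ in $\C\cup\{\infty\}$ that is closed under complex conjugation, so that $q(x):=\prod_{\xi_j\ne\infty}(x-\xi_j)$ is a real polynomial of degree at most $k$.

\begin{definition}\label{def:krylov}
For $Z\in\R^{m\times b}$ and a matrix $D\in\R^{m\times m}$ with $q(D)$ invertible, the rational Krylov subspace is
\[
\rat(D,Z,\vec\xi_k):=\range\big(q(D)^{-1}[Z,DZ,\dots,D^{k-1}Z]\big).
\]
\end{definition}

Let $\RR_j$ be the space of real rational functions $p/q$ with $\deg p\le j$ that, after cancelling common factors, have no pole in $\E$. If $D$ has its spectrum in $\E$, then $\rat(D,Z,\vec\xi_k)$ contains the range of $h(D)Z$ for every $h\in\RR_{k-1}$.

For $g=p/q\in\RR_k$ and $\theta\in\E$, the \emph{divided difference} $g_\theta$ is the rational function defined by
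\begin{equation}\label{eq:divdiff}
g(x)=g(\theta)+g_\theta(x)(x-\theta).
\end{equation}
It has no pole in $\E$. Since the polynomial $p-g(\theta)q$ has degree at most $k$ and vanishes at $\theta$, we have $g_\theta\in\RR_{k-1}\subseteq\RR_k$.

Let $H$ be symmetric with spectrum in $\E$, and let $W$ have orthonormal columns and range $\WW$. The eigenvalues of the \emph{compression} $W^THW$ are Rayleigh quotients of $H$, so they lie in $\E$ as well. Each eigenpair $(\theta,y)$ of $W^THW$ defines a \emph{Ritz pair} $(\theta,u)$ of $H$, where $u=Wy$. The Ritz vectors $u$ span $\WW$, and their residuals satisfy $(H-\theta I)u\perp\WW$.

The next lemma is the symmetric case of the exactness result from~\cite{BCKS}, with a new proof.

\begin{lemma}\label{lem:exact}
Let $D$ and $B=D+\Delta$ be symmetric matrices with spectra in $\E$. Let $W$ have orthonormal columns, and suppose that its range $\WW$ contains the range of $h(D)\Delta$ for every $h\in\RR_{k-1}$. Then, for every $g\in\RR_k$,
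\begin{equation}\label{eq:exact}
g(B)-g(D)=W\big(g(W^TBW)-g(W^TDW)\big)W^T.
\end{equation}
\end{lemma}

\begin{proof}
Set $X(g):=g(B)-g(D)$. Evaluating~\eqref{eq:divdiff} at $B$ and at $D$ and subtracting gives
\begin{equation}\label{eq:key}
X(g)=g_\theta(D)\Delta+X(g_\theta)(B-\theta I),\qquad \theta\in\E.
\end{equation}
For an eigenpair $(\theta,v)$ of $B$, this yields $X(g)v=g_\theta(D)\Delta v\in\WW$. Hence, for every $g\in\RR_k$, the matrix $X(g)$ has its range in $\WW$ and, being symmetric, vanishes on $\WW^\perp$.

The right-hand side of~\eqref{eq:exact} has these two properties as well. It therefore suffices to compare both sides after multiplying by $w^T$ on the left and by $u$ on the right, where $(\mu,w)$ is a Ritz pair of $D$ and $(\theta,u)$ is a Ritz pair of $B$. The right-hand side becomes $(g(\theta)-g(\mu))\,w^Tu$. For the left-hand side, write $g_\theta(D)=g_\theta(\mu)I+(D-\mu I)h(D)$ with $h:=(g_\theta)_\mu\in\RR_{k-1}$. Then
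\begin{align*}
w^TX(g)u&=w^Tg_\theta(D)\Delta u &&\text{by~\eqref{eq:key}, as $X(g_\theta)$ vanishes on $(B-\theta I)u\in\WW^\perp$,}\\
&=g_\theta(\mu)\,w^T\Delta u &&\text{as $(D-\mu I)w\in\WW^\perp$ and $h(D)\Delta u\in\WW$,}\\
&=g_\theta(\mu)(\theta-\mu)\,w^Tu &&\text{as $w^TBu=\theta\,w^Tu$ and $w^TDu=\mu\,w^Tu$,}\\
&=(g(\theta)-g(\mu))\,w^Tu &&\text{by~\eqref{eq:divdiff}.}\qedhere
\end{align*}
\end{proof}

When $u$ and $w$ are eigenvectors of $B$ and $D$, the relation $w^TX(g)u=g_\theta(\mu)\,w^T\Delta u$ is the classical divided difference formula associated with L\"owner~\cite{Loewner} and with double operator integrals~\cite{BS}. The point of the proof is that it remains true for Ritz vectors. The inclusion $\range(X(g))\subseteq\WW$ goes back, for updates of rank one, to Bernstein and Van Loan~\cite{BVL}. The second equality in the chain is a form of the exactness of rational Krylov approximations; compare~\cite[Lemma~4.6]{Guettel}.

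\section{Telescopic decompositions}\label{sec:telescopic}

Let $\T$ be a perfect binary tree of depth $L$, with the root at depth $0$. For matrices $M_\tau$ indexed by the nodes of $\T$, the bold symbol $\vec M_\ell$ stands for the block diagonal matrix $\blkdiag(M_\tau:\mathrm{depth}(\tau)=\ell)$, with the nodes ordered from left to right.

\begin{definition}\label{def:telescopic}
A \emph{symmetric telescopic decomposition} $\{U_\tau,D_\tau\}$ of $A$ consists of a symmetric matrix $D_\tau$ for each node and a matrix $U_\tau$ with orthonormal columns for each non-root node, such that:
\begin{enumerate}
\item $U_\tau$ has as many rows as $D_\tau$, and if $\tau$ has children $\alpha,\beta$ then the order of $D_\tau$ is the total number of columns of $U_\alpha$ and $U_\beta$;
\item $A=A_L$, where
\begin{equation}\label{eq:telescopic}
A_0:=\vec D_0,\qquad A_\ell:=\vec D_\ell+\vec U_\ell A_{\ell-1}\vec U_\ell^T,\quad \ell=1,\dots,L.
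\end{equation}
\end{enumerate}
It is called \emph{standard} if $\vec D_\ell$ is the block diagonal part of $A_\ell$ for $\ell=1,\dots,L$.
\end{definition}

This restates~\cite[Definitions~4.1, 4.3, and~4.6]{CKR}, with the rank allowed to vary between nodes.\footnote{In~\cite{CKR}, the condition for being standard is displayed for $\ell\le L-1$. The case $\ell=L$ is imposed in Sections~4.3 and~5 of that paper; without it, $f(D_\tau)$ need not be defined at the leaves.} Standard decompositions are the form in which symmetric HSS matrices are passed to~\cite[Algorithm~4]{CKR}. That method is reproduced as Algorithm~\ref{alg:main}, where we have given the name $S_\tau$ to a recurring factor. As in Definition~\ref{def:krylov}, it is understood that no pole is an eigenvalue of a matrix $\tilde D_\tau$ for which a Krylov subspace is built. Nothing is assumed about the dimensions of these subspaces.

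\begin{algorithm}[ht]
\begin{algorithmic}
\Require standard symmetric telescopic decomposition $\{U_\tau,D_\tau\}$ of $A$, function $f$, poles $\vec\xi_k$
\Ensure symmetric telescopic decomposition $\{W_\tau,C_\tau\}$ of an approximation to $f(A)$
\For{$\ell=L,L-1,\dots,0$ and each node $\tau$ of depth $\ell$}
  \If{$\ell=L$}
    \State $S_\tau\gets I$, \quad $\tilde D_\tau\gets D_\tau$
  \Else \Comment{$\tau$ has children $\alpha,\beta$}
    \State $S_\tau\gets\blkdiag(W_\alpha^TZ_\alpha,\,W_\beta^TZ_\beta)$
    \State $\tilde D_\tau\gets\blkdiag(W_\alpha^T\tilde D_\alpha W_\alpha,\,W_\beta^T\tilde D_\beta W_\beta)+S_\tau D_\tau S_\tau^T$
  \EndIf
  \If{$\ell=0$}
    \State $C_\tau\gets f(\tilde D_\tau)$
  \Else
    \State $Z_\tau\gets S_\tau U_\tau$, \quad $W_\tau\gets$ orthonormal basis of $\rat(\tilde D_\tau,Z_\tau,\vec\xi_k)$
    \State $C_\tau\gets f(\tilde D_\tau)-W_\tau f(W_\tau^T\tilde D_\tau W_\tau)W_\tau^T$
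  \EndIf
\EndFor
\end{algorithmic}
\caption{The method of Casulli, Kressner, and Robol for approximating $f(A)$.}\label{alg:main}
\end{algorithm}

Written level by level, the algorithm sets $\vec S_L=I$, $\tD_L=\vec D_L$ and, for $\ell=L,\dots,1$,
\begin{equation}\label{eq:levels}
\vec Z_\ell=\vec S_\ell\vec U_\ell,\qquad
\vec S_{\ell-1}=\vec W_\ell^T\vec Z_\ell,\qquad
\tD_{\ell-1}=\vec W_\ell^T\tD_\ell\vec W_\ell+\vec S_{\ell-1}\vec D_{\ell-1}\vec S_{\ell-1}^T.
\end{equation}
None of these matrices depends on $f$. By~\eqref{eq:telescopic}, the output $\{W_\tau,C_\tau\}$ represents the matrix $F_L(f)$ given by
\begin{equation}\label{eq:output}
F_0(f)=f(\tD_0),\qquad
F_\ell(f)=f(\tD_\ell)+\vec W_\ell\big(F_{\ell-1}(f)-f(\vec W_\ell^T\tD_\ell\vec W_\ell)\big)\vec W_\ell^T.
\end{equation}

\section{Error bound for functions of symmetric HSS matrices}\label{sec:error}

We can now prove the error bound. The first paragraph of the proof rederives, from a closed formula, the observation made in~\cite[Section~5]{CKR} that the algorithm works with diagonal blocks of compressions of $A$.

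\begin{theorem}\label{thm:main}
Let $A$ be a symmetric matrix with spectrum in $\E$, given in a standard symmetric telescopic decomposition of depth $L$, and let $f:\E\to\R$ be bounded. Then the error $E(f):=f(A)-F_L(f)$ of Algorithm~\ref{alg:main} with the poles $\vec\xi_k$ satisfies
\[
\norm{E(f)}_2\le(2L+2)\min_{g\in\RR_k}\norm{f-g}_\infty .
\]
\end{theorem}

\begin{proof}
For $0\le\ell\le L$, define
\[
B_\ell:=\tD_\ell+\vec S_\ell(A_\ell-\vec D_\ell)\vec S_\ell^T,
\]
so that $B_L=A$ and $B_0=\tD_0$. For $\ell\ge1$, the relations~\eqref{eq:telescopic} and~\eqref{eq:levels} give
\[
B_\ell=\tD_\ell+\vec Z_\ell A_{\ell-1}\vec Z_\ell^T,\qquad
\vec W_\ell^TB_\ell\vec W_\ell=\vec W_\ell^T\tD_\ell\vec W_\ell+\vec S_{\ell-1}A_{\ell-1}\vec S_{\ell-1}^T=B_{\ell-1}.
\]
Thus every $B_\ell$ is a compression of $A$. Moreover, $\tD_\ell$ is the block diagonal part of $B_\ell$, because $\vec S_\ell$ is block diagonal and the diagonal blocks of $A_\ell-\vec D_\ell$ vanish in a standard decomposition. The spectra of $B_\ell$, $\tD_\ell$, and $\vec W_\ell^T\tD_\ell\vec W_\ell$ therefore lie in $\E$.

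For $h\in\RR_{k-1}$, the range of $h(\tD_\ell)\vec Z_\ell=\blkdiag(h(\tilde D_\tau)Z_\tau)$ is contained in that of $\vec W_\ell$. Hence Lemma~\ref{lem:exact} applies with $\Delta=\vec Z_\ell A_{\ell-1}\vec Z_\ell^T$ and shows, for $g\in\RR_k$, that
\[
g(B_0)=g(\tD_0),\qquad
g(B_\ell)=g(\tD_\ell)+\vec W_\ell\big(g(B_{\ell-1})-g(\vec W_\ell^T\tD_\ell\vec W_\ell)\big)\vec W_\ell^T.
\]
This is the recursion~\eqref{eq:output}, so $F_L(g)=g(A)$, that is, $E(g)=0$.

Finally, \eqref{eq:output} is linear in $f$. For any bounded $\varphi$, it gives $\norm{F_0(\varphi)}_2\le\norm{\varphi}_\infty$ and $\norm{F_\ell(\varphi)}_2\le\norm{F_{\ell-1}(\varphi)}_2+2\norm{\varphi}_\infty$. Taking $\varphi=f-g$, we obtain
\[
\norm{E(f)}_2=\norm{E(\varphi)}_2\le\norm{\varphi(A)}_2+\norm{F_L(\varphi)}_2\le(2L+2)\norm{f-g}_\infty .\qedhere
\]
\end{proof}

This proves~\eqref{eq:CKR} in full. For $L\ge1$, we have $2L+2\le4L$ and $\RR_{k-1}\subseteq\RR_k$, and functions $p/q$ with a pole in $\E$ do not contribute to the minimum in~\eqref{eq:CKR}. For $L=0$, the algorithm returns $f(A)$ itself.

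\section{Optimality of the factor}\label{sec:optimal}

The last step of the proof applies the triangle inequality to $2L+2$ terms. In the following example, all of them add up.

\begin{proposition}\label{prop:optimal}
For every $L\ge1$, Theorem~\ref{thm:main} becomes false if $2L+2$ is replaced by a smaller number. This remains so if only entire functions $f$ and the single pole $\xi_0=\infty$ are admitted.
\end{proposition}

\begin{proof}
Let $n=2^{L+1}$ and choose all $D_\tau$ and all $U_\tau$ equal to
\[
J=\begin{bmatrix}0&1\\1&0\end{bmatrix}\qquad\text{and}\qquad e_1=\begin{bmatrix}1\\0\end{bmatrix},
\]
respectively. By induction, every $A_\ell$ has zero diagonal, and so the decomposition is standard. With the single pole $\infty$, the algorithm can take $W_\tau=Z_\tau=e_1$ throughout, which gives $S_\tau=I$, $\tilde D_\tau=J$, and $W_\tau^T\tilde D_\tau W_\tau=0$.

Listing the odd indices first turns $A_\ell$, for $\ell\ge1$, into
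\[
\begin{bmatrix}A_{\ell-1}&I\\ I&0\end{bmatrix}.
\]
As $A_0=J$, all $A_\ell$ are invertible. For $\lambda=\pm1$, the eigenvalue equations $A_{L-1}x+y=\lambda x$ and $x=\lambda y$ imply $A_{L-1}x=0$ and thus $x=y=0$. Hence $\pm1$ are not eigenvalues of $A=A_L$.

Let $\chi$ equal $1$ at $\pm1$ and $-1$ elsewhere. Then $\chi(A)=-I$, while~\eqref{eq:output} becomes
\[
F_0(\chi)=I,\qquad F_\ell(\chi)=I+\vec W_\ell\big(F_{\ell-1}(\chi)+I\big)\vec W_\ell^T.
\]
The $(1,1)$ entry of $F_L(\chi)$ is therefore $2L+1$, and $\norm{E(\chi)}_2\ge2L+2$. For $t>0$, the entire functions $f_t(x)=2\exp(-t(x^2-1)^2)-1$ satisfy $\min_{g\in\RR_k}\norm{f_t-g}_\infty\le\norm{f_t}_\infty\le1$, and they converge pointwise to $\chi$ on $\R$ as $t\to\infty$. Since $E(f)$ depends linearly on finitely many values of $f$, we have $E(f_t)\to E(\chi)$, which proves the claim.
\end{proof}

\section{Conclusions}

For symmetric matrices, the exactness of rational Krylov low-rank updates follows from one divided difference identity and the orthogonality of Ritz residuals. Together with a count of the terms in the output, this proves the error bound of~\cite{CKR} without appeal to earlier Krylov theory and, for $L\ge1$, with the optimal factor $2L+2$. Optimality is meant in the worst case over matrices, functions, and poles; smaller factors may hold for a particular function, such as the exponential. Like the original analysis, ours covers neither nonsymmetric matrices nor the convergence observed in~\cite{CKR} for the sign function.

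\end{document}
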